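\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}

\title{An elementary proof of the limit theorem for an unbiased estimator of the case fatality rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
While an epidemic is under way, some of the deaths among confirmed cases still lie in the future. Alvarez, Fragal\'a and Valdora corrected for this delay with an unbiased estimator of the case fatality rate. They proved it consistent, and deduced its asymptotic normality from Lindeberg's central limit theorem.

In this note their theorem is proved from first principles, under the same hypotheses, in about a page. The argument is a reduced form of Stein's method. The test function is cut off before it is centered, so the solution of Stein's equation has compact support and never has to be estimated. No limit theorem is quoted, and no characteristic function, smoothing lemma or second derivative is needed.
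\end{abstract}

\section{Introduction}

The severity of a new disease is often summarized by its case fatality rate, the probability that a confirmed case ends in death. During an outbreak, the ratio of deaths to confirmed cases tends to fall short of this probability, because recent cases have been followed for too little time. \citet{garske} adjust the ratio using the distribution of the delay between confirmation and death. \citet{afv} make a separate adjustment for each day of confirmation, which keeps their estimator unbiased when the risk of death changes over time. Their main theorem states that the estimator is consistent and asymptotically normal, and it is the basis of their confidence intervals.

Consistency is immediate from Chebyshev's inequality. For normality, \citet{afv} check Lindeberg's condition and invoke Theorem 27.2 of \citet{billingsley}, whose proof rests on the theory of characteristic functions. Lyapunov's theorem or the Berry--Esseen inequality could be invoked instead. In each case the difficulty stays inside the quoted result: the statement to be proved already contains the de Moivre--Laplace theorem.

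Two elementary routes to such results are well known. The first, due to \citet{lindeberg} and revived by \citet{trotter}, replaces the summands one at a time by normal variables. A short account is given by \citet{chin}. The second is the method of \citet{stein}, which shows that $\E(f'(W)-Wf(W))$ is small for the standardized sum $W$ and then chooses $f$ by solving a differential equation. Its short versions for independent summands, in \citet[Section 3]{gr} and \citet[Section 2]{bc}, are the closest earlier work. They take as input bounds on derivatives of the solution, which need a proof of their own; see \citet[Sections 8 and 9]{vershynin}.

In this note the second route is followed, and the need for those bounds is removed. The proof has two steps, both built from classical ideas. The first uses an exact identity for Bernoulli variables, of the kind employed by \citet{chen} for Poisson approximation. It is also the two-point case of the zero bias identity of \citet[Lemma 2.1]{gr}. The second is a variant of the Stein continuity theorem \citep[Theorem 2.2.13]{tao}. It is obtained here by subtracting a multiple of a cutoff function so that a primitive has compact support, a device familiar from the du Bois-Reymond lemma in the calculus of variations. Cutoffs also appear elsewhere in Stein's method, for instance in \citet{rosa}. The contribution is the combination, which leaves a complete proof with no analysis of the solution at all. I have not seen it in the literature, although it is simple enough to be known to specialists.

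\section{The estimator}

\subsection{Main definitions and notation}

The model and notation are those of \citet{afv}. For days $0\le d\le t$:
\begin{itemize}
\item $c_d$ is the non-random count of confirmations on day $d$, and $r_t=\sum_{d=0}^t c_d$.
\item $p_d$ is the probability that a case from day $d$ is eventually fatal.
\item $F_d$ is the distribution function of the delay from confirmation to death for the fatal cases from day $d$.
\item $D_{d,i}(t)$, for $1\le i\le c_d$, indicates whether case $i$ from day $d$ has died of the disease by day $t$. Its law is Bernoulli, $Be(p_dF_d(t-d))$.
\end{itemize}
The case fatality rate by day $t$ and its estimator are
$$
cfr(t)=\frac1{r_t}\sum_{d=0}^t c_dp_d,
\qquad
CFR(t)=\frac1{r_t}\sum_{d=0}^t\sum_{i=1}^{c_d}Z_{d,i}(t),
$$
where $Z_{d,i}(t)=D_{d,i}(t)/F_d(t-d)$. The mean and variance of a Bernoulli variable give
\begin{equation}\label{eq:moments}
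\E(Z_{d,i}(t))=p_d,
\qquad
\V(Z_{d,i}(t))=\frac{p_d}{F_d(t-d)}-p_d^2 .
\end{equation}
In particular, $\E(CFR(t))=cfr(t)$.

\subsection{Asymptotic behavior of $\boldsymbol{CFR(t)}$}

Three conditions on the model are involved:
$$
\begin{array}{ll}
\textbf{A1}: & D:=\inf_d F_d(0)>0,\\[2pt]
\textbf{A2}: & I:=\inf_d p_d>0,\\[2pt]
\textbf{A3}: & S:=\sup_d p_d<1.
\end{array}
$$

\begin{theorem}[\citealp{afv}]\label{teo}
Suppose that $r_t\to\infty$ and that, for every fixed $t$, the variables $D_{d,i}(t)\sim Be(p_dF_d(t-d))$, with $0\le d\le t$ and $1\le i\le c_d$, are independent. As $t\to\infty$:

\smallskip
\noindent $(i)$ under \textbf{A1}, $\;CFR(t)-cfr(t)\stackrel{p}{\longrightarrow}0$;

\smallskip
\noindent $(ii)$ under \textbf{A1}, \textbf{A2} and \textbf{A3},
$$
W_t:=\frac{CFR(t)-cfr(t)}{\sqrt{\V(CFR(t))}}\stackrel{D}{\longrightarrow}N(0,1).
$$
\end{theorem}

As usual, $(ii)$ means that $\E(u(W_t))\to\E(u(G))$ for every bounded continuous $u$, where $G$ is standard normal. The proof is given in Appendix \ref{app}.

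\section{Comparison with other proofs}

Stein's method normally treats a test function $u$ by solving
$$
f'(x)-xf(x)=u(x)-\E(u(G)).
$$
The solution is an integral multiplied by $e^{x^2/2}$, and the analytic work consists in controlling it and its derivatives on the whole line. Here the right-hand side is replaced by $\chi(x)(u(x)-m)$, where $\chi$ is a cutoff and the constant $m$ makes the Gaussian mean zero. The solution then vanishes outside a bounded interval. Its derivative is therefore uniformly continuous, and nothing more is required of it. The error caused by the cutoff is controlled by $\E(W_t^2)=\E(G^2)=1$.

Table \ref{tab} lists what each route needs when it is written out in full for the bounded summands at hand. All four start from the same variance bound.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.27\linewidth}|p{0.63\linewidth}}
\hline
Route & Ingredients\\
\hline
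\citet{afv}, with \citet{billingsley} &
Lindeberg's condition; second-order expansion of characteristic functions; comparison of products; L\'evy's continuity theorem, with the selection and uniqueness theorems behind it.\\
\hline
Replacement, as in \citet{chin} &
Reduction to smooth test functions; an auxiliary normal array; stability of the normal law under sums; a chain of hybrid sums; second-order expansions, with remainder bounds for both arrays.\\
\hline
Stein's method, usual form &
Reduction to Lipschitz or smoother test functions; Stein's equation; Gaussian tail estimates; bounds on the solution and two of its derivatives; a leave-one-out expansion.\\
\hline
This note &
A cutoff; Stein's equation; a leave-one-out identity with the mean value theorem.\\
\hline
\end{tabular}
\caption{Ingredients of complete proofs of Theorem \ref{teo}$(ii)$.}\label{tab}
\end{table}

\section{Concluding remarks}

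The theorem of \citet{afv} has been recovered in full with one-variable calculus. The only facts used about the normal law are the form of its density and the value of its second moment. In part $(ii)$, the assumptions serve only to make the largest weight in the standardized sum tend to zero, so the argument applies to any weighted sum of independent Bernoulli variables with that property.

There are two limitations. The proof gives no explicit rate of convergence, and for that purpose the usual bounds on Stein's equation remain the right tool. Also, as in the original theorem, the estimator uses the true $F_d$ and is standardized by its true variance.

\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\section*{Appendix}

\subsection{Proofs}\label{app}

\noindent\textbf{Proof of Theorem \ref{teo}.}
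Take $t$ large enough that $r_t>0$, and let $\sigma_t^2=r_t^2\,\V(CFR(t))$. By independence, $\sigma_t^2$ is the sum of the $r_t$ variances in \eqref{eq:moments}. Under \textbf{A1}, $0<D\le F_d(t-d)\le1$, so each of them lies between $p_d(1-p_d)$ and $1/D$. Hence
\begin{equation}\label{eq:var}
I(1-S)\,r_t\le\sigma_t^2\le r_t/D .
\end{equation}

\noindent $(i)$ For $\eta>0$, Chebyshev's inequality and \eqref{eq:var} give
$$
\Pp(|CFR(t)-cfr(t)|>\eta)\le\frac1{D\,r_t\,\eta^2}\longrightarrow0 .
$$

\noindent $(ii)$ Now \eqref{eq:var} shows that $\delta_t:=1/(D\sigma_t)\to0$. Index the cases by $k=(d,i)$ and, omitting $t$ from the notation, put $B_k=D_{d,i}(t)$, $q_k=\E(B_k)$ and $a_k=1/(\sigma_tF_d(t-d))$. Then
$$
W_t=\sum_k a_k(B_k-q_k),\qquad 0<a_k\le\delta_t,
$$
and the variances $v_k=a_k^2q_k(1-q_k)$ of the summands add up to $\E(W_t^2)=1$.

\medskip
\noindent\textit{Step 1. If $f$ is continuously differentiable with compact support, then}
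\begin{equation}\label{eq:stein}
\E\big(f'(W_t)-W_tf(W_t)\big)\longrightarrow0 .
\end{equation}
Let $Y_k=W_t-a_kB_k$, which is independent of $B_k$. Since $B_k$ is $0$ or $1$,
$$
f(W_t)=f(Y_k)+a_kB_k\Delta_k,
\qquad\text{where}\quad
\Delta_k=\frac{f(Y_k+a_k)-f(Y_k)}{a_k}.
$$
Multiply by $a_k(B_k-q_k)$ and take expectations. By independence, the first term on the right contributes $0$ and the second contributes $v_k\E(\Delta_k)$. Summing over $k$ gives $\E(W_tf(W_t))=\sum_k v_k\E(\Delta_k)$.

By the mean value theorem, $\Delta_k$ is a value of $f'$ on $[Y_k,Y_k+a_k]$. This interval contains $W_t$ and has length at most $\delta_t$. As $\sum_k v_k=1$,
\begin{align*}
\big|\E\big(f'(W_t)-W_tf(W_t)\big)\big|
&=\Big|\sum_k v_k\,\E\big(f'(W_t)-\Delta_k\big)\Big|\\
&\le\sup_{|x-y|\le\delta_t}|f'(x)-f'(y)| .
\end{align*}
Being continuous with compact support, $f'$ is uniformly continuous, and \eqref{eq:stein} follows.

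\medskip
\noindent\textit{Step 2. If $u$ is bounded and continuous, then $\E(u(W_t))\to\E(u(G))$.}

\smallskip
\noindent After shifting and rescaling its values, assume $0\le u\le1$. Fix $\varepsilon>0$ and define
$$
\chi(x)=\max\{1-\varepsilon x^2,0\},
\qquad
m=\frac{\E(\chi(G)u(G))}{\E(\chi(G))},
\qquad
h=\chi\cdot(u-m).
$$
Then $h$ is continuous, it vanishes for $|x|\ge\varepsilon^{-1/2}$, and $\E(h(G))=0$. Since $0\le m\le1$,
\begin{equation}\label{eq:cut}
|u(x)-m-h(x)|=(1-\chi(x))\,|u(x)-m|\le\varepsilon x^2
\qquad\text{for all }x\in\R .
\end{equation}
The function
$$
f(x)=e^{x^2/2}\int_{-\infty}^x h(y)\,e^{-y^2/2}\,dy
$$
does not depend on $t$, is continuously differentiable, and satisfies $f'(x)-xf(x)=h(x)$. It vanishes for $x\le-\varepsilon^{-1/2}$ because $h$ does, and for $x\ge\varepsilon^{-1/2}$ because the integral is then $\sqrt{2\pi}\,\E(h(G))=0$. Step 1 therefore gives $\E(h(W_t))\to0$.

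Finally, evaluate \eqref{eq:cut} at $W_t$ and at $G$ and take expectations. Both variables have second moment $1$, so
$$
|\E(u(W_t))-m|\le\varepsilon+|\E(h(W_t))|,
\qquad
|\E(u(G))-m|\le\varepsilon .
$$
Thus $\limsup_{t\to\infty}|\E(u(W_t))-\E(u(G))|\le2\varepsilon$, and $\varepsilon$ was arbitrary.\hfill$\square$

\begin{thebibliography}{99}

\bibitem[Alvarez et al.(2021)]{afv}
Alvarez, A., Fragal\'a, M., Valdora, M., 2021. An unbiased estimator of the case fatality rate. arXiv:2109.03087.

\bibitem[Barbour and Chen(2014)]{bc}
Barbour, A.D., Chen, L.H.Y., 2014. Stein's (magic) method. arXiv:1411.1179.

\bibitem[Billingsley(2008)]{billingsley}
Billingsley, P., 2008. Probability and Measure. John Wiley \& Sons.

\bibitem[Chen(1975)]{chen}
Chen, L.H.Y., 1975. Poisson approximation for dependent trials. Annals of Probability 3, 534--545.

\bibitem[Chin(2021)]{chin}
Chin, C.W., 2021. A short and elementary proof of the central limit theorem by individual swapping. arXiv:2106.00871.

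\bibitem[Garske et al.(2009)]{garske}
Garske, T., Legrand, J., Donnelly, C.A., Ward, H., Cauchemez, S., Fraser, C., Ferguson, N.M., Ghani, A.C., 2009. Assessing the severity of the novel influenza A/H1N1 pandemic. BMJ 339.

\bibitem[Goldstein and Reinert(1997)]{gr}
Goldstein, L., Reinert, G., 1997. Stein's method and the zero bias transformation with application to simple random sampling. Annals of Applied Probability 7, 935--952. arXiv:math/0510619.

\bibitem[Lindeberg(1922)]{lindeberg}
Lindeberg, J.W., 1922. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. Mathematische Zeitschrift 15, 211--225.

\bibitem[Rosa(2026)]{rosa}
Rosa, P., 2026. Semiparametric Bernstein--von Mises theorems from Stein's method. arXiv:2609.37939.

\bibitem[Stein(1972)]{stein}
Stein, C., 1972. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability, vol.~2, 583--602.

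\bibitem[Tao(2012)]{tao}
Tao, T., 2012. Topics in Random Matrix Theory. Graduate Studies in Mathematics 132, American Mathematical Society.

\bibitem[Trotter(1959)]{trotter}
Trotter, H.F., 1959. An elementary proof of the central limit theorem. Archiv der Mathematik 10, 226--234.

\bibitem[Vershynin(2026)]{vershynin}
Vershynin, R., 2026. Two friendly proofs of the Berry--Esseen theorem. arXiv:2602.06234.

\end{thebibliography}

\end{document}
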